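\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\title{An Optimal Inequality for Sums of Independent Bounded Random Variables at Fractional Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a sum of any number of independent $[0,1]$-valued random variables.
We find the best possible bound on $\P(S\le t)$ in terms of $\E S$, for every mean $\E S>t$ and every real $t\ge 0$ whose fractional part is at most $1/2$.
The case $t=1$ is due to Dance.
The constant $1/2$ cannot be increased, and at the remaining thresholds we determine the best bound to within $0.4\,t^{-3/2}$.
\end{abstract}

\section{Introduction}
How likely is a sum $S$ of independent $[0,1]$-valued random variables with mean $\lambda$ to be at most $t$?
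The inequalities of Hoeffding~\cite{Hoeffding63} and Bentkus~\cite{Bentkus04} apply to all $t<\lambda$, but are not exact in general.
Dance~\cite{Dance12} solved the problem for $t=1$. In particular, he proved that
\begin{align}
\label{dance}
\P(S\le 1)\le \max\{1+\lambda,e\}\,e^{-\lambda},
\end{align}
which is optimal for $\lambda\ge1$ when the number of summands is unrestricted.
We extend~(\ref{dance}) to all real thresholds.

For integers $j\ge0$, write
\begin{align*}
p_j(x):=e^{-x}\frac{x^j}{j!},\qquad P_j(x):=\sum_{i=0}^j p_i(x),\qquad F_j(\delta):=P_j(j+\delta).
\end{align*}
Let $M(t,\lambda)$ be the supremum of $\P(S\le t)$ over all finite sums $S$ of independent $[0,1]$-valued random variables with $\E S=\lambda$.

\begin{theorem}
\label{main}
Let $X_1,\dots,X_n$ be independent random variables with values in $[0,1]$, whose sum $S$ has mean $\lambda$.
Let $0\le t<\lambda$, and put $k:=\lfloor t\rfloor$, $\theta:=t-k$ and $\delta:=\lambda-t$.
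\begin{enumerate}
\item[(a)] If $\theta\le 1/2$, then
\begin{align}
\label{mainA}
\P(S\le t)\le \max\left\{\sum_{j=0}^k\frac{(\lambda-\theta)^j}{j!},\ e^k\right\}e^{\theta-\lambda}
=\max\{F_k(\delta),e^{-\delta}\},
\end{align}
and the right-hand side equals $M(t,\lambda)$.
\item[(b)] If $\theta>1/2$, then
\begin{align}
\label{mainB}
\P(S\le t)\le\max\left\{(2-2\theta)F_k(\delta)+(2\theta-1)F_{k+1}(\delta),\ e^{-\delta}\right\},
\end{align}
and the right-hand side exceeds $M(t,\lambda)$ by at most $(2\pi)^{-1/2}t^{-3/2}$.
\item[(c)] For each fixed $\theta\in(1/2,1)$ and all sufficiently large $k$, inequality~(\ref{mainA}) fails for some such sum $S$.
\end{enumerate}
\end{theorem}

Taking $t=1$ in~(\ref{mainA}) gives~(\ref{dance}).
The strongest cases of~(\ref{mainA}) are the half-integers, since the other cases follow from them by adding a constant to $S$.
For example,
\begin{align*}
\P(S\le 3/2)\le\max\{1/2+\lambda,e\}\,e^{1/2-\lambda}.
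\end{align*}
The implication does not go the other way: shifting $t$ up to the next integer and applying the optimal bound there gives $F_{k+1}$ in place of $F_k$.

For comparison, the forms of Hoeffding's inequality and of Theorem~1.2 of Bentkus~\cite{Bentkus04} that do not depend on $n$ are, respectively,
\begin{align*}
\P(S\le t)\le e^{t-\lambda}(\lambda/t)^t
\qquad\text{and}\qquad
\P(S\le t)\le e\,P_k(\lambda)^{1-\theta}P_{k+1}(\lambda)^{\theta}.
\end{align*}
At $t=3/2$ and $\lambda=9/2$ they give $0.259$ and $0.280$, whereas $M(t,\lambda)=5e^{-4}\approx0.092$.
Even without its factor $e$, Bentkus's bound would be $0.103$.

Exact results are known for several neighbouring problems.
Hoeffding~\cite{Hoeffding56} showed that shifted binomial laws are extremal among sums of independent $\{0,1\}$-valued variables, where the fractional part of $t$ plays no role.
Meester~\cite{Meester08} studies real thresholds for identically distributed summands, and describes the extremal laws for $n=2$.
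Storopoli~\cite[Theorem~9]{Storopoli26} recently found the exact bound at all real thresholds for adapted sequences whose conditional means add up to $\lambda$.
His bound applies to independent sums, but is not exact for them: in the example above it is $0.116$.
The recent proofs of the conjectures of Gaffke~\cite{Vlassis26}, Feige~\cite{Fu26,Nie26} and Samuels~\cite{Ling26} concern variables that are bounded on one side only, with a constraint on each individual mean.

The optimality statements in Theorem~\ref{main} come from three examples.
If $a\ge 0$ and $0<w\le1$, then $a+w\cdot\mathrm{binomial}(\mu/m,m)$ is a sum of independent $[0,1]$-valued variables, as the constant $a$ can be split into pieces of size at most one.
As $m\to\infty$ it converges in total variation to $a+w\cdot\mathrm{Poisson}(\mu)$, which has the same mean.
The limits
\begin{align*}
\theta+\mathrm{Poisson}(\lambda-\theta)\qquad\text{and}\qquad t+\mathrm{Poisson}(\lambda-t)
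\end{align*}
show that, for every $\theta$,
\begin{align}
\label{lowerShift}
M(t,\lambda)\ge\max\{F_k(\delta),e^{-\delta}\}.
\end{align}
For $t>0$, the limit $\frac{t}{k+1}\,\mathrm{Poisson}\big(\frac{(k+1)\lambda}{t}\big)$ shows that
\begin{align}
\label{lowerScale}
M(t,\lambda)\ge F_{k+1}\left(\delta+\frac{(1-\theta)\delta}{t}\right).
\end{align}
Thus a Poisson variable can be fitted to a fractional threshold by shifting it or by shrinking it.
Shifting is optimal up to $\theta=1/2$, and beyond that point shrinking can do better.

We do not determine $M(t,\lambda)$ exactly for all $\theta>1/2$.
Nor do we treat the optimal bound for a fixed number of summands, which Dance also obtained for $t=1$.

\section{Proof of Theorem~\ref{main}}
Let $\mathcal{W}_n$ be the family of random sums
\begin{align*}
W:=\sum_{i=1}^n w_iB_i,
\end{align*}
where $w_i\in[0,1]$ and the $B_i$ are independent $\{0,1\}$-valued variables with means $q_i\in[0,1]$.
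Lemma~\ref{lemmaReduce} reduces the problem to this family, and Lemma~\ref{lemmaPoisson} collects facts about Poisson probabilities.
Lemmas~\ref{lemmaPath} and~\ref{lemmaK} give the upper bound for $\delta\le1$, and Lemma~\ref{lemmaLarge} carries it from $\delta=1$ to all larger $\delta$.

The first lemma is classical. Dance~\cite{Dance12} derives it from a theorem of Mulholland and Rogers~\cite{Mulholland58}.

\begin{lemma}
\label{lemmaReduce}
For $S$ and $t$ as in Theorem~\ref{main}, there are $a\ge0$ and $W\in\mathcal{W}_n$ such that
$\E S=a+\E W$ and $\P(S\le t)\le\P(a+W\le t)$.
\end{lemma}

\begin{proof}
Every law $\nu$ on $[0,1]$ with mean $m$ is a mixture of laws on $[0,1]$ that have mean $m$ and are supported on at most two points.
Indeed, if $d:=\int(x-m)_+\,\nu(dx)>0$, give weight $\nu(\{m\})$ to the point mass at $m$, and for $x<m<y$ give weight $(y-x)\nu(dx)\nu(dy)/d$ to the law on $\{x,y\}$ with mean $m$.
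If $d=0$, then $\nu$ is a point mass.

Hence $\P(S\le t)$ is an average of probabilities $\P(\sum_i Y_i\le t)$, where the $Y_i$ are independent, $\E Y_i=\E X_i$, and $Y_i\in\{a_i,b_i\}$ with $0\le a_i\le b_i\le1$.
Choose one that is at least the average, and put $a:=\sum_i a_i$ and $w_i:=b_i-a_i$.
\end{proof}

For $j\ge0$ and $\delta>0$, put
\begin{align*}
f_j(\delta):=-F_j'(\delta)=p_j(j+\delta),\qquad D_j(\delta):=F_{j+1}(\delta)-F_j(\delta).
\end{align*}
As $p_j$ decreases on $[j,\infty)$, each $F_j$ is convex on $(0,\infty)$.
We often omit the argument $\delta$.
The dependence of $F_j$ on $j$ has been studied in connection with Poisson and gamma medians~\cite{Choi94,Alm03}; we prove what we need directly.

\begin{lemma}
\label{lemmaPoisson}
Let $j\ge0$ and $\delta>0$.
\begin{enumerate}
\item[(i)] If $\delta\ge1$, then $D_j\ge0$.
\item[(ii)] If $D_j\ge0$, then $D_{j+1}\ge0$.
\item[(iii)] $\displaystyle \frac{\delta-2}{j+1+\delta}\,f_{j+1}\le 2D_j\le\frac{\delta}{j+1}\min\{f_j,f_{j+1}\}$.
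\end{enumerate}
\end{lemma}

\begin{proof}
Put $x:=j+1+\delta$. Using $P_{j+1}'=-p_{j+1}$ and then integrating by parts, we get
\begin{align*}
D_j=p_{j+1}(x-1)-\int_0^1p_{j+1}(x-u)\,du=\int_0^1u\,\frac{d}{du}p_{j+1}(x-u)\,du .
\end{align*}
That is,
\begin{align}
\label{Dformula}
(j+1)D_j=\int_0^1u(\delta-u)\,p_j(x-u)\,du .
\end{align}
This proves (i), and also (ii) for $\delta\ge1$.

For $\delta<1$, consider $R(u):=p_{j+1}(x+1-u)/p_j(x-u)$ on $[0,1]$.
Its logarithmic derivative is $\frac{j}{x-u}-\frac{j+1}{x+1-u}$, which is negative because $x-u>j$.
So $(\delta-u)R(u)\ge(\delta-u)R(\delta)$, and~(\ref{Dformula}) gives $(j+2)D_{j+1}\ge R(\delta)(j+1)D_j$. This proves (ii).

For (iii), note that for $0\le u\le1$ we have
\begin{align*}
\frac{j+1}{x}f_{j+1}=p_j(x)\le p_j(x-u)\le p_j(x-1)=f_j\le 3p_j(x).
\end{align*}
So~(\ref{Dformula}) lies between $(\delta/2-1)p_j(x)$ and $\delta f_j/2$.
This gives the lower bound and the first upper bound. Finally,
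\begin{align*}
p_j(x-u)=f_{j+1}\left(1-\frac{\delta}{x}\right)\left(1-\frac ux\right)^je^u
\le f_{j+1}\exp\left(\frac{u(1+\delta)-\delta}{x}\right)\le f_{j+1}\,e^{u/\delta}.
\end{align*}
As $\delta-u\le\delta e^{-u/\delta}$, we see that~(\ref{Dformula}) is at most $\delta f_{j+1}/2$.
\end{proof}

For $t=k+\theta$ with $k=\lfloor t\rfloor\ge0$, and for $\delta>0$, define
\begin{align*}
G(t,\delta):=F_k(\delta)+(2\theta-1)_+D_k(\delta),\qquad
H(t,\delta):=\max\{G(t,\delta),e^{-\delta}\}.
\end{align*}
Both~(\ref{mainA}) and~(\ref{mainB}) say that $\P(S\le t)\le H(t,\delta)$.
The function $G$ is continuous, and $G(0,\delta)=e^{-\delta}$.
By Lemma~\ref{lemmaPoisson}(ii), $G(\cdot,\delta)$ is first non-increasing and then non-decreasing, where either phase may be absent. Therefore
\begin{align}
\label{Hmax}
H(t,\delta)=\max_{0\le r\le t}G(r,\delta).
\end{align}
In particular $H$ is non-decreasing in $t$. By Lemma~\ref{lemmaPoisson}(i), we have $H=G$ for $\delta\ge1$.

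We also need a second interpolation of the numbers $F_j$.
For $r=j+v$, with $j\ge0$ an integer and $0\le v\le1$, put
\begin{align*}
K(r,\delta):=\frac{(1-v)\mu P_j(\mu)+v(j+1)P_{j+1}(\mu)}{(1-v)\mu+v(j+1)},\qquad\text{where }\mu:=r+\delta .
\end{align*}
This equals $F_j$ at $v=0$ and $F_{j+1}$ at $v=1$, so $K$ is well defined and continuous.

\begin{lemma}
\label{lemmaPath}
If $W\in\mathcal{W}_n$ and $\E W=t+\delta$, with $t\ge0$ and $\delta>0$, then
\begin{align*}
\P(W\le t)\le\max_{0\le r\le t}K(r,\delta).
\end{align*}
\end{lemma}

\begin{proof}
Call the right-hand side $\alpha$, so that $0<\alpha<1$. For integrable $g$ on $[-1,\infty)$, put
\begin{align*}
L[g]:=(1-\alpha)\int_0^\infty g(s)\,ds-\alpha\int_{-1}^0g(s)\,ds .
\end{align*}
Let $\psi(z):=(1+z)e^{-z}$, which is non-negative for $z\ge-1$.
For $u$ in the compact set $\Omega:=\{u\in[0,1]^n:\sum_iu_i\le t\}$, put
\begin{align*}
g_u(s):=e^{-\delta s}\prod_{i=1}^n\psi(u_is).
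\end{align*}

First, we show that
\begin{align}
\label{Lneg}
L[g_u]\le0\qquad\text{for all }u\in\Omega.
\end{align}
We vary two coordinates at a time, in the manner of Hoeffding~\cite{Hoeffding56}.
Let $u$ maximize $L[g_u]$ over $\Omega$, and suppose that two of its coordinates lie in $(0,1)$, say $0<u_2\le u_1<1$. Write
\begin{align*}
g_u(s)=(1+u_1s)(1+u_2s)h(s),\qquad h(s):=e^{-(\delta+u_1+u_2)s}\prod_{i\ge3}\psi(u_is).
\end{align*}
We can decrease $u_1$ without leaving $\Omega$, so
\begin{align*}
0\le\frac{\partial}{\partial u_1}L[g_u]=-u_1\left(L[s^2h]+u_2L[s^3h]\right).
\end{align*}
Since $s^3h(s)$ has the sign of $s$, we have $L[s^3h]>0$, and hence $L[s^2h]<0$.
Now replace $(u_1,u_2)$ by $(u_1+\epsilon,u_2-\epsilon)$ for a small $\epsilon>0$.
This stays in $\Omega$ and adds $-\epsilon(u_1-u_2+\epsilon)s^2h(s)$ to $g_u(s)$.
So it strictly increases $L[g_u]$, a contradiction.

Thus at most one coordinate of the maximizer lies in $(0,1)$, and
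\begin{align*}
g_u(s)=e^{-\mu s}(1+s)^j(1+vs)=e^{-\mu s}\left((1-v)(1+s)^j+v(1+s)^{j+1}\right),
\end{align*}
where $j\ge0$ is an integer, $0\le v<1$, $j+v\le t$ and $\mu=j+v+\delta$. For integers $l\ge0$,
\begin{align*}
\int_{-1}^\infty e^{-\mu s}(1+s)^l\,ds=\frac{e^\mu\, l!}{\mu^{l+1}},\qquad
\int_0^\infty e^{-\mu s}(1+s)^l\,ds=\frac{e^\mu\, l!}{\mu^{l+1}}P_l(\mu).
\end{align*}
Hence $\int_0^\infty g_u\big/\int_{-1}^\infty g_u=K(j+v,\delta)\le\alpha$, which proves~(\ref{Lneg}).

Second, we move the means $q_i$ along a path.
Discarding summands that vanish almost surely, we may assume that $m_i:=w_iq_i>0$ for all $i$. For $s\ge-1$, put
\begin{align*}
q_i(s):=1-(1-q_i)e^{-m_is}.
\end{align*}
These numbers lie in $[0,1]$ because $(1-q_i)e^{q_i}\le1$.
For $A\subseteq\{1,\dots,n\}$, let $w(A):=\sum_{i\in A}w_i$, and define
\begin{align*}
Q_A(s):=\prod_{i\in A}q_i(s)\prod_{i\notin A}(1-q_i(s)),\qquad
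\Phi(s):=\sum_{A:\,w(A)\le t}Q_A(s).
\end{align*}
Then $\Phi(0)=\P(W\le t)$ and $\Phi(-1)\le1$.
Also $\Phi(s)\to0$ as $s\to\infty$, since $q_i(s)\to1$ and $\sum_iw_i>t$.

The derivative of $\Phi$ with respect to the $i$th mean is minus the probability that the other summands have their sum in $(t-w_i,t]$; this is the Margulis--Russo formula.
As $q_i'(s)=m_i(1-q_i(s))$, we obtain
\begin{align}
\label{russo}
-\Phi'(s)=\sum_{A:\,w(A)\le t}\kappa_A\,Q_A(s),\qquad
\kappa_A:=\sum_{i\notin A:\ w(A)+w_i>t}m_i .
\end{align}
The coefficients $\kappa_A$ are non-negative and do not depend on $s$.

Third, we show that $L[Q_A]\le0$ whenever $w(A)\le t$.
Write $g\preceq\tilde g$ if $g\le\tilde g$ on $[0,\infty)$ and $g\ge\tilde g$ on $[-1,0]$.
This relation implies $L[g]\le L[\tilde g]$, and it is preserved by products of non-negative functions.
Since $\sum_im_i=t+\delta$, we have
\begin{align*}
Q_A(s)&=Q_A(0)\,e^{-(t+\delta)s}\prod_{i\in A}\left(1+\frac{e^{m_is}-1}{q_i}\right)\\
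&=Q_A(0)\,e^{-\delta s}\,e^{-(t-w(A))s}\prod_{i\in A}\varphi_i(s),
\end{align*}
where
\begin{align*}
\varphi_i(s):=e^{-w_is}\left(1+\int_0^{w_is}e^{q_iy}\,dy\right).
\end{align*}
Here $\varphi_i(s)\ge0$, as it is a positive multiple of $q_i(s)$.
Integrating the inequality $e^{q_iy}\le1-q_i+q_ie^y$ from $0$ to $w_is$ gives $\varphi_i(s)\preceq(1-q_i)\psi(w_is)+q_i$.
Moreover $e^{-(t-w(A))s}\preceq1$. Therefore
\begin{align*}
Q_A(s)\preceq Q_A(0)\,e^{-\delta s}\prod_{i\in A}\big((1-q_i)\psi(w_is)+q_i\big).
\end{align*}
The right-hand side expands into a non-negative combination of functions $g_u$, with $u_i\in\{0,w_i\}$ for $i\in A$ and $u_i=0$ for $i\notin A$.
All these $u$ lie in $\Omega$, so $L[Q_A]\le0$ by~(\ref{Lneg}).

Finally, (\ref{russo}) gives
\begin{align*}
0\ge L[-\Phi']=(1-\alpha)\Phi(0)-\alpha\big(\Phi(-1)-\Phi(0)\big)\ge\Phi(0)-\alpha,
\end{align*}
as required.
\end{proof}

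\begin{lemma}
\label{lemmaK}
If $W\in\mathcal{W}_n$ and $\E W=t+\delta$, with $t\ge0$ and $0<\delta\le1$, then $\P(W\le t)\le H(t,\delta)$.
\end{lemma}

\begin{proof}
Fix $j$, and regard $\mu=j+v+\delta$, $K=K(j+v,\delta)$ and
\begin{align*}
N:=(1-v)\mu+v(j+1),\qquad T:=v\mu\,p_j(\mu)
\end{align*}
as functions of $v\in[0,1]$. Then $K=P_j(\mu)+T/N$.
Put $v_0:=1-\delta/2$, which lies in $[1/2,1)$.
Differentiation gives $N'=2(v_0-v)$ and $T'=Np_j(\mu)>0$, so
\begin{align*}
K'=\frac{2(v-v_0)\,T}{N^2}.
\end{align*}
Thus $K\le F_j$ on $[0,v_0]$.
On $[v_0,1]$, the numerator of $K'$ is non-negative and increasing, while $N$ is positive and decreasing. So $K$ is convex there.
As $K=F_j+D_j$ at $v=1$, it follows that
\begin{align*}
K(j+v,\delta)\le F_j+\frac{(v-v_0)_+}{1-v_0}(D_j)_+\le F_j+(2v-1)_+(D_j)_+ .
\end{align*}
The last expression is $G(j+v,\delta)$ if $D_j\ge0$, and $G(j,\delta)$ otherwise.
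By~(\ref{Hmax}), we conclude that $K(r,\delta)\le H(t,\delta)$ for all $0\le r\le t$. Now apply Lemma~\ref{lemmaPath}.
\end{proof}

For large $\delta$, Lemma~\ref{lemmaPath} is too weak at fractional thresholds.
Instead we rescale a worst counterexample until one of its weights equals one, and then condition on that summand.
This lowers the threshold by one and so preserves its fractional part.
The conditioning step resembles the one-step inequalities used for adapted sums in~\cite{Storopoli26}.

\begin{lemma}
\label{lemmaLarge}
If $W\in\mathcal{W}_n$ and $\E W=t+\delta$, with $t\ge0$ and $\delta\ge1$, then $\P(W\le t)\le G(t,\delta)$.
\end{lemma}

\begin{proof}
We begin with two inequalities that hold for $\delta\ge1$. The first is
\begin{align}
\label{scaling}
G(\sigma t,\sigma\delta)\le G(t,\delta)\qquad\text{for all }\sigma\ge1 .
\end{align}
This is clear for $t=0$.
If $2t$ is not an integer and $k=\lfloor t\rfloor$, then $\partial_tG$ is $0$ or $2D_k$, and $-\partial_\delta G$ is a convex combination of $f_k$ and $f_{k+1}$.
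So Lemma~\ref{lemmaPoisson}(i) and (iii) give
\begin{align*}
t\,\partial_tG+\delta\,\partial_\delta G\le2(k+1)D_k-\delta\min\{f_k,f_{k+1}\}\le0 .
\end{align*}
As $G$ is continuous, (\ref{scaling}) follows.

The second inequality, with the convention $F_{-1}:=0$, is
\begin{align}
\label{onestep}
F_{j-1}(\delta+y)+y\,f_j(\delta)\le F_j(\delta)\qquad\text{for all }j\ge0\text{ and }0\le y\le1 .
\end{align}
The left-hand side is convex in $y$, so we need only check the endpoints.
At $y=0$ the inequality holds by Lemma~\ref{lemmaPoisson}(i), or trivially if $j=0$.
At $y=1$ both sides equal $P_j(j+\delta)$.

We now prove the lemma by induction on $n$, the case $n=0$ being vacuous. On the compact set
\begin{align*}
C:=\left\{(w,q,t)\in[0,1]^n\times[0,1]^n\times[0,\infty):\ \delta:=\sum_{i=1}^nw_iq_i-t\ge1\right\},
\end{align*}
consider the excess
\begin{align*}
Z(w,q,t):=\P(W\le t)-G(t,\delta).
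\end{align*}
The probability is a finite sum of non-negative continuous functions of $q$ times indicators of the closed sets $\{\sum_{i\in A}w_i\le t\}$.
So $Z$ is upper semicontinuous and attains its maximum on $C$. Suppose that this maximum is positive.

Take a maximizer, and divide $w$ and $t$ by $\max_iw_i\in(0,1]$.
The new point lies in $C$ and has the same value of $\P(W\le t)$. By~(\ref{scaling}), it is again a maximizer.
So we may assume that $w_n=1$, and write $W=W'+B_n$ with $W'\in\mathcal{W}_{n-1}$.
At this maximizer we have $\delta>1$, by Lemma~\ref{lemmaK} and the equality $H(t,1)=G(t,1)$.
We also have $q_n>0$, by the induction hypothesis.

Write $t=k+\theta$ with $k=\lfloor t\rfloor$, and put
\begin{align*}
\eta:=(2\theta-1)_+,\qquad y:=1-q_n,\qquad c:=\P(t-1<W'\le t).
\end{align*}
Then $G(t,\delta)=(1-\eta)F_k(\delta)+\eta F_{k+1}(\delta)$ and
\begin{align}
\label{split}
\P(W\le t)=\P(W'\le t-1)+yc .
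\end{align}
Since $\delta>1$ and $q_n>0$, we can decrease $q_n$ without leaving $C$.
Hence $0\le\partial Z/\partial q_n=-c-\partial_\delta G$, that is,
\begin{align}
\label{cBound}
c\le(1-\eta)f_k(\delta)+\eta f_{k+1}(\delta).
\end{align}
Furthermore $\E W'=(t-1)+(\delta+y)$, so
\begin{align}
\label{indBound}
\P(W'\le t-1)\le(1-\eta)F_{k-1}(\delta+y)+\eta F_k(\delta+y).
\end{align}
For $k\ge1$ this is the induction hypothesis, and for $k=0$ the left-hand side is zero.
Substitute~(\ref{cBound}) and~(\ref{indBound}) into~(\ref{split}), and apply~(\ref{onestep}) with $j=k$ and with $j=k+1$.
This gives $\P(W\le t)\le G(t,\delta)$, which contradicts $Z>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $a$ and $W$ from Lemma~\ref{lemmaReduce}. If $a>t$, then $\P(S\le t)=0$.
Otherwise $\E W=(t-a)+\delta$ with $t-a\ge0$, so Lemmas~\ref{lemmaK} and~\ref{lemmaLarge} and equation~(\ref{Hmax}) give
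\begin{align*}
\P(S\le t)\le\P(W\le t-a)\le H(t-a,\delta)\le H(t,\delta).
\end{align*}
This proves~(\ref{mainA}) and~(\ref{mainB}). Together with~(\ref{lowerShift}), it proves (a).

Now let $\theta>1/2$, and put $\epsilon:=1-\theta$, $x:=k+1+\delta$ and $z:=\delta^2/x$.
By~(\ref{lowerScale}) and the convexity of $F_{k+1}$,
\begin{align}
\label{tangent}
M(t,\lambda)\ge F_{k+1}-\frac{\epsilon\delta}{t}f_{k+1}.
\end{align}
Since $G(t,\delta)=F_{k+1}-2\epsilon D_k$, Lemma~\ref{lemmaPoisson}(iii) gives
\begin{align*}
G(t,\delta)-M(t,\lambda)&\le\epsilon f_{k+1}\left(\frac\delta t-\frac{\delta-2}{x}\right)\\
&=\frac{\epsilon f_{k+1}}{t}\cdot\frac{\delta^2+\epsilon\delta+2t}{x}
\le\frac{\epsilon f_{k+1}}{t}\,(z+2).
\end{align*}
By Stirling's lower bound for $(k+1)!$,
\begin{align*}
f_{k+1}=p_{k+1}(k+1)\exp\left(-\int_0^\delta\frac{u\,du}{k+1+u}\right)\le\frac{e^{-z/2}}{\sqrt{2\pi(k+1)}} .
\end{align*}
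As $(z+2)e^{-z/2}\le2$ and $\epsilon<1/2$, we get $G(t,\delta)-M(t,\lambda)\le(2\pi)^{-1/2}t^{-3/2}$.
Also $e^{-\delta}\le M(t,\lambda)$ by~(\ref{lowerShift}). This proves (b).

Finally, (\ref{tangent}) and Lemma~\ref{lemmaPoisson}(iii) give
\begin{align*}
M(t,\lambda)-F_k\ge f_{k+1}\left(\frac{\delta-2}{2x}-\frac{\epsilon\delta}{t}\right).
\end{align*}
Fix $\theta$, take $\delta=\sqrt k$ and let $k\to\infty$.
The bracket is asymptotic to $(1/2-\epsilon)/\sqrt k$, so it is eventually positive.
By Lemma~\ref{lemmaPoisson}(i), the right-hand side of~(\ref{mainA}) equals $F_k$ for these $\delta$. This proves (c).
\end{proof}

\section{Application}
Inverting Theorem~\ref{main} gives an upper confidence limit for $\E S$ from one observation of $S$.
Fix $\alpha\in(0,1)$, and define $\ell_j$ by $P_j(\ell_j)=\alpha$.
These are Garwood's limits for a Poisson mean~\cite{Garwood36}, and $\ell_0=\log(1/\alpha)$.
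Let $[s]:=\lceil s-1/2\rceil$ be the integer nearest to $s$, with ties rounded down.

\begin{corollary}
\label{confidence}
For $s\ge0$, put
\begin{align*}
U(s):=s+\max\left\{\ell_{[s]}-[s],\ \log(1/\alpha)\right\}.
\end{align*}
Then $\P(\E S\ge U(S))\le\alpha$ for every finite sum $S$ of independent $[0,1]$-valued random variables.
Conversely, if $V$ is non-decreasing and $\P(\E S>V(S))\le\alpha$ for every such sum, then $V(t)\ge U(t)$ for every $t\ge0$ whose fractional part is at most $1/2$.
\end{corollary}

\begin{proof}
Put $d_j:=\max\{\ell_j-j,\ell_0\}>0$.
For $\delta>0$, we have $H(j,\delta)\le\alpha$ if and only if $\delta\ge d_j$.
As $H$ is non-decreasing in its first argument, $d_j$ is non-decreasing in $j$.
Hence $U(s)=s+d_{[s]}$ is increasing and left-continuous.
Note also that $H(t,\delta)\le H([t],\delta)$, with equality when the fractional part of $t$ is at most $1/2$.

Let $\lambda:=\E S$. The set $\{s\ge0:U(s)\le\lambda\}$ is either empty or an interval $[0,t]$ with $\lambda-t\ge d_{[t]}$.
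In the second case, Theorem~\ref{main} gives
\begin{align*}
\P(U(S)\le\lambda)=\P(S\le t)\le H([t],\lambda-t)\le\alpha .
\end{align*}

For the converse, suppose that $V(t)<U(t)$, where $t$ has fractional part at most $1/2$.
Choose $\lambda$ with $\max\{t,V(t)\}<\lambda<U(t)$.
By Theorem~\ref{main}(a), $M(t,\lambda)=H([t],\lambda-t)>\alpha$.
So some sum $S$ with mean $\lambda$ has $\P(V(S)<\lambda)\ge\P(S\le t)>\alpha$, a contradiction.
\end{proof}

For example, if $\alpha=0.05$ then $\ell_1\approx4.744$. The observation $S=1.5$ gives the upper limit $U(1.5)\approx5.244$, and no valid non-decreasing rule that depends only on $S$ gives a smaller one.

\end{document}
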